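# Correlate and Pay: What Dependent Sampling Does to the Coupled Posterior

Claude

*Autonomous unpublished manuscript*

## Abstract

Stratified, antithetic and quasi-Monte Carlo batches can tighten a Monte Carlo variational bound. Each comes with an approximate posterior whose divergence from the truth is at most the gap in the bound. We ask whether that posterior improves too. We show that its total variation error is within a constant factor of that of $k$ independent samples, on every target, if and only if the batch is $k$-wise independent. Hence every equally weighted batch of distinct points that reduces variance, however large, loses by an unbounded factor to two independent samples. In KL-divergence it loses to three, on targets where its bound is tighter. On smooth targets, dependence can instead help the posterior more than the bound. For weights of smoothness $s$ in dimension $d$, the optimal divergence with $M$ samples is of order $M^{-2-2s/d}$, a factor of $M$ below the optimal gap.

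## 1 Introduction

A positive unbiased estimator $R$ of a likelihood $p(x)$ gives the variational bound $\mathbb E\log R\le\log p(x)$. Domke and Sheldon [1] showed how to couple such an estimator to an approximate posterior $Q(z)$ so that

$$\log p(x)-\mathbb E\log R=\mathrm{KL}[Q(z)\,\|\,p(z|x)]+\mathrm{KL}[Q(\omega|z)\,\|\,P^{\rm MC}(\omega|z,x)].\tag{1}$$

Here $\omega$ is the randomness of the estimator and $P^{\rm MC}$ is an augmented target. Their generic algorithm draws a batch of possibly dependent proposals and averages the importance weights to get $R$. To sample from $Q$, it selects one proposal in proportion to its weight. Independent proposals give the importance-weighted bound [2]. Dependent ones often give a tighter bound, and in the experiments of [1], tighter bounds went with better posteriors.

However, Eq. (1) controls only a sum. A sampling method could shrink the last term while enlarging the term that matters for inference. So we ask: *which kinds of dependence give a better posterior than independent sampling?*

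Over all targets, we find an exact criterion. A batch matches $k$ independent samples up to a constant factor in total variation precisely when it is $k$-wise independent (Theorem 1). For KL-divergence the threshold is $\lceil k/2\rceil$-wise independence, with a density condition for sufficiency (Theorem 2). Pairwise independence fixes the variance of $R$, so variance reduction is incompatible with matching even two or three independent samples (Corollary 3).

For weights bounded above and below, the answer is more favorable. We bound the posterior divergence from both sides in terms of the gap (Theorem 4). For stratified sampling, Latin hypercubes and scrambled nets, this improves Eq. (1) by a factor of order $M$. We then find the optimal posterior accuracy on smooth targets and a batch that attains it (Theorem 5).

Rainforth et al. [3] showed that tighter bounds can give worse gradient estimates. The effect studied here is different: it concerns the exact distribution $Q$ at a fixed proposal.

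## 2 Setup and Motivation

Fix a continuous proposal $q$ and change variables so that it is uniform on $\Omega=[0,1]^d$. A *target* is then a weight function $w:\Omega\to(0,\infty)$, normalized so that $\int w=1$. The posterior $\pi$ has density $w$.

**Definition.** A *design* $D$ of size $M$ is an exchangeable random batch $(\omega_1,\dots,\omega_M)$ of almost surely distinct points, each uniform on $\Omega$. It is *$k$-wise independent* if $\omega_1,\dots,\omega_k$ are independent.

Exchangeability is obtained by shuffling the batch, which does not affect the algorithm. The estimator and coupled posterior of [1] are

$$R=\frac1M\sum_m w(\omega_m),\qquad Q_D(B)=\mathbb E\,\frac{\sum_m w(\omega_m)1_B(\omega_m)}{\sum_m w(\omega_m)}.$$

We study three errors:

$$\mathrm{Gap}_D=-\mathbb E\log R,\qquad \mathrm{KL}_D=\mathrm{KL}[Q_D\|\pi],\qquad \mathrm{TV}_D=\sup_B|Q_D(B)-\pi(B)|.$$

Eq. (1) gives $\mathrm{KL}_D\le\mathrm{Gap}_D$.

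### 2.1 Example

Take $d=1$ and $w(\omega)=\frac12+\omega$. We compare independent points, a regular grid with one random shift, and stratified sampling with one point in each interval of length $1/M$. To leading order, the errors are as follows (Sec. 7.3).

| Design | Gap | KL |
|---|---|---|
| Independent | $1/(24M)$ | $11/(288M^2)$ |
| Shifted grid | $1/(24M^2)$ | $12/(288M^2)$ |
| Stratified | $1/(24M^3)$ | $1/(24M^4)$ |

The grid has a gap $M$ times smaller than independent sampling, yet its posterior is slightly worse. Stratification improves both errors here. We will see that it, too, can fail.

### 2.2 Notation and Conventions

A subscript $k$ in place of $D$ refers to $k$ independent points. We write $|A|$ for volume, $\bar h=\frac1M\sum_m h(\omega_m)$ for a batch average, and $\operatorname{Var}h$ for the variance of $h$ at a uniform point. Suprema of ratios are over targets for which the denominator is positive and finite.

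By exchangeability, $Q_D$ has density $wg_D$, where

$$g_D(\omega)=\mathbb E[1/R\mid\omega_1=\omega].\tag{2}$$

In particular, $\int wg_D=1$. For $A\subset\Omega$ and $0<\epsilon<1$, the target with a *hole* at $A$ is $w_{A,\epsilon}\propto 1_{A^c}+\epsilon1_A$. Proofs follow the references.

## 3 Comparing Posteriors on Every Target

In this section we determine how many independent samples a design is guaranteed to match. The design is allowed to lose by any constant factor.

### 3.1 Total Variation

**Theorem 1.** *Let $D$ be a design of size $M$ and let $2\le k\le M$.*

*(a) If $D$ is $k$-wise independent, then $\mathrm{TV}_D\le33k^2\,\mathrm{TV}_k$ for every target.*

*(b) Otherwise, $\sup_w\mathrm{TV}_D/\mathrm{TV}_k=\infty$.*

The constant in (a) does not depend on the batch size or the dimension, and no higher moments of the weights are needed.

The idea is that independent sampling is exceptionally accurate on targets with holes. As $\epsilon\to0$ it becomes rejection sampling, and fails only if all $k$ points fall in the hole. A dependent design also makes a second kind of error: a point in the hole carries information about where the other points lie, which distorts $Q_D$ outside the hole. Part (b) shows that some hole detects any dependence. Part (a) shows that independent sampling is accurate only near targets with holes, so there are no other obstructions.

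### 3.2 KL-Divergence

A small distortion contributes quadratically to the KL-divergence, which halves the threshold.

**Theorem 2.** *Let $D$ be a design of size $M$ and let $2\le k\le M$.*

*(a) If $D$ is $\lceil k/2\rceil$-wise independent and $(\omega_1,\dots,\omega_k)$ has a bounded density, then $\sup_w\mathrm{KL}_D/\mathrm{KL}_k<\infty$.*

*(b) If $D$ is not $\lceil k/2\rceil$-wise independent, then $\sup_w\mathrm{KL}_D/\mathrm{KL}_k=\infty$.*

Stratified and Latin hypercube designs have bounded pair densities and are not pairwise independent. In this sense they match two independent samples but not three, regardless of their size.

**Corollary 3.** *Let $D$ be a design of size $M\ge4$ such that $\operatorname{Var}R\ne\operatorname{Var}(w)/M$ for at least one bounded target. Then there is a sequence of infinitely differentiable targets along which*

$$\frac{\mathrm{TV}_D}{\mathrm{TV}_2}\to\infty,\qquad \frac{\mathrm{KL}_D}{\mathrm{KL}_3}\to\infty,\qquad\text{while}\qquad \mathrm{Gap}_D\le\frac3M\,\mathrm{Gap}_3 .$$

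On these targets, choosing between $D$ and three independent samples by the variational bound selects the worse posterior.

### 3.3 Example

Return to stratified sampling in one dimension, and truncate the proposal to $[0,\frac23]$. That is, take $A=(\frac23,1]$ and let $\epsilon\to0$. Write $2M/3=n+\theta$ with $n\ge1$ an integer and $\theta\in\{\frac13,\frac23\}$. The partly covered stratum has posterior mass $\theta/(n+\theta)$ but is selected with probability $\theta/(n+1)$. Thus

$$\mathrm{TV}_D=\frac1{3M\lceil 2M/3\rceil},\qquad \mathrm{TV}_k=3^{-k}.$$

One hundred stratified samples give a worse posterior than ten independent ones. Meanwhile, the stratified gap stays bounded as $\epsilon\to0$ and the independent gap diverges.

Could another coupling repair this? In [1], a selection kernel $a$ is *valid* if $\mathbb E[R\,a(B)]=\pi(B)$ for all $B$. Let $A$ and $B$ be disjoint sets that the batch never visits together, such as two parts of one stratum. Take the target $w_{A,\epsilon}$ and any valid $a$ supported on the batch. Whenever $a(B)>0$, the batch misses $A$, so $R=1/Z$ with $Z=1-(1-\epsilon)|A|$. Validity therefore forces $Q(B)=Z\pi(B)$. Every such coupling has an error of first order in $|A|$.

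## 4 When Dependence Helps

The failures above involve weights near zero. We now consider weights bounded above and below.

### 4.1 The Posterior's Share of the Gap

Define the worst-case variance ratio of a design by

$$\lambda_D=\sup_h\frac{\operatorname{Var}\bar h}{\operatorname{Var}h},$$

where $h$ ranges over nonconstant square-integrable functions.

**Theorem 4.** *For every design and every target with $1/L\le w\le L$,*

$$\frac2{L^2}\,\mathrm{Gap}_D^2\;\le\;\mathrm{KL}_D\;\le\;2L^3\lambda_D\,\mathrm{Gap}_D,\qquad\text{and}\qquad \mathrm{TV}_D\ge\frac{\operatorname{Var}R}{L^2}.$$

The first inequality is a converse to Eq. (1): on these targets, an accurate posterior requires a tight bound.

The second improves Eq. (1) whenever $\lambda_D$ is small. We have $\lambda_D\le1/M$ for independent and stratified sampling. Owen [4] showed that $\lambda_D\le1/(M-1)$ for Latin hypercubes and $\lambda_D\le e/M$ for scrambled $(0,m,d)$-nets. For all these designs, the last term of Eq. (1) accounts for all but an $O(1/M)$ fraction of the gap.

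At the other extreme, suppose that any one point determines the unordered batch, as with antithetic reflection or a shifted lattice. Then $g_D(\omega_1)=1/R$, and exchangeability gives

$$\mathrm{KL}_D=\mathbb E\Big[\frac{w(\omega_1)}R\log\frac1R\Big]=\mathrm{Gap}_D.\tag{3}$$

For reflections this identity is known [5]; see also [6].

The last inequality of Theorem 4 completes a dichotomy. A design that is not pairwise independent loses unboundedly to two independent samples. A design that is pairwise independent has $\mathrm{TV}_D\ge\operatorname{Var}(w)/(L^2M)$, so it cannot improve on the $1/M$ rate of independent sampling.

### 4.2 The Optimal Rate

Fix $s>0$ and put $r=\lceil s\rceil-1$. Let $\|h\|_s$ be the maximum of the sup norms of the partial derivatives of $h$ of orders $0,\dots,r$ and the $(s-r)$-Hölder constants of those of order $r$. Let $\mathcal W_s$ be the set of targets with $\|w-1\|_s\le\frac12$.

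On this class the gap is comparable to $\operatorname{Var}R$, whose optimal order is Bakhvalov's rate $M^{-1-2s/d}$ [7]. The posterior can be more accurate.

**Theorem 5.** *With infima over designs of size at most $M$,*

$$\inf_D\sup_{w\in\mathcal W_s}\mathrm{TV}_D\asymp M^{-1-s/d},\qquad \inf_D\sup_{w\in\mathcal W_s}\mathrm{KL}_D\asymp M^{-2-2s/d}.$$

*The constants depend only on $s$ and $d$. A single design attains both rates and has gap $O(M^{-1-2s/d})$. The lower bounds also hold if points are selected in proportion to $\mu_mw(\omega_m)$, for any random points $\omega_m$ and coefficients $\mu_m>0$ whose joint law does not depend on the target.*

The last clause covers unequal strata and Rao-Blackwellized mixtures of designs.

The optimal design divides the cube into cells and places an independent block of points in each. Every block integrates polynomials of degree $r$ exactly. Fixing one point affects only its own block, which is the source of the extra factor of $M$. For $d=1$ and $1<s\le2$, one can take antithetic sampling within strata, the combination illustrated in [1].

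### 4.3 Example

The bound can rank two designs wrongly by a polynomial factor on a single target. Take

$$w(\omega)=1+\tfrac15\sum_{i\ge0}2^{-3i/4}\cos(2\pi2^i\omega),$$

which lies in $[\frac12,\frac32]$, and let $M$ be a power of two. The shifted grid removes exactly the terms with $2^i<M$, so $\operatorname{Var}R\asymp M^{-3/2}$. By Eq. (3), its gap and divergence both have this order. Independent sampling has gap of order $M^{-1}$ and, by Theorem 4, divergence of order $M^{-2}$. The grid's gap is smaller by a factor of order $\sqrt M$, and its divergence is larger by a factor of the same order.

## 5 Conclusions

The accuracy of a coupled posterior depends on features of the batch that the variational bound does not reveal. Over all targets, the deciding feature is the order of independence. For weights bounded above and below, a small worst-case variance ratio makes the posterior much more accurate than the bound suggests. All our comparisons hold the proposal fixed. We have not compared designs after optimizing a separate proposal for each.

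The closest work is [1], which supplies the algorithm and Eq. (1). Mattei and Frellsen [8] show that negative dependence, in the supermodular order, tightens the bound. For independent proposals, the $O(1/M)$ error of the resampled distribution is classical [9, 10]. Pozza et al. [5] and the recent paper [6] study approximations that redistribute mass within reflection pairs or equivalence classes, the setting of Eq. (3). Other work improves accuracy by changing the selection rule [9, 11]. Our lower bounds concern the coupled posterior and do not apply to arbitrary sampling algorithms. To our knowledge, the independence criteria and the optimal posterior rate are new.

Theorem 5 borrows three ideas from numerical integration: Bakhvalov's random bumps [7], Haber's independent random quadrature rules in small cells [12], and the projection of spherical designs onto an interval [13, 14].

## 6 Proofs for Comparing Posteriors (Sec. 3)

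Given a set $A$, write $\alpha=|A|$ and let $N$ be the number of batch points in $A$. Let $\pi^\circ$ be uniform on $A^c$. Let $Q^\circ$ be the sub-probability law of a point selected uniformly from the batch points outside $A$, with no output if $N=M$. By exchangeability, we may equally select the first point outside $A$. So for $\phi:\Omega\to[0,1]$,

$$Q^\circ(\phi)=\sum_{i=0}^{M-1}\mathbb E\Big[(\phi1_{A^c})(\omega_{i+1})\prod_{m\le i}1_A(\omega_m)\Big],\qquad \pi^\circ(\phi)=\sum_{i=0}^\infty\alpha^i\int_{A^c}\phi.\tag{4}$$

We use Pinsker's inequality, $\mathrm{KL}\ge2\,\mathrm{TV}^2$, throughout.

### 6.1 Independent Sampling

For $k\ge2$, Eq. (2) gives $g_k=G(w)$, where

$$G(y)=\mathbb E\frac k{y+S}$$

and $S$ is a sum of $k-1$ independent weights. The function $G$ is continuous and strictly decreasing.

**Lemma 6.** *On the target $w_{A,\epsilon}$, we have $\mathrm{TV}_k\le\alpha^k+k\epsilon$ and $\mathrm{KL}_k\le(\alpha^k+k\epsilon)\log(1/\epsilon)$.*

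*Proof.* Since $G$ decreases and $\int wg_k=1$, we have $g_k\ge1$ on $A$ and $g_k\le1$ on $A^c$. Also $g_k\le1/\min w\le1/\epsilon$. Hence $\mathrm{TV}_k\le Q_k(A)$ and $\mathrm{KL}_k\le Q_k(A)\log(1/\epsilon)$. Unless all $k$ points lie in $A$, the chance of selecting a point in $A$ is at most $k\epsilon$. So $Q_k(A)\le\alpha^k+k\epsilon$. ∎

**Lemma 7.** *For every target there is $c\in[1,k]$ with the following property. Put $A=\{w\le c/2\}$, $v=c1_{A^c}$ and $\eta=\int|w-v|$. Then $\alpha<1$ and*

$$|w-v|\le4k\,w\,|g_k-1|,\qquad \eta\le8k\,\mathrm{TV}_k,\qquad \alpha^k\le(8k+1)\mathrm{TV}_k.\tag{5}$$

*Proof.* Jensen's inequality gives $G(1)\ge1$, and $G(k)<1$. Choose $c\in[1,k]$ with $G(c)=1$. Since $G>1$ below $c$ and $\int wg_k=1$, we have $\alpha<1$. The function $u\mapsto1/((y+u)(c+u))$ is convex and $\mathbb ES=k-1$. Therefore

$$|G(y)-1|=|y-c|\;\mathbb E\frac k{(y+S)(c+S)}\ge\frac{k|y-c|}{(y+k-1)(c+k-1)}\ge\frac{|y-c|}{2(y+k-1)}.$$

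If $y\le c/2$, then $|y-c|\ge c/2$ and $y+k-1\le kc$, so $|G(y)-1|\ge1/(4k)$. If $y>c/2$, then $y+k-1\le2ky$, so $y|G(y)-1|\ge|y-c|/(4k)$. This proves the first claim in Eq. (5).

Integrating gives the second claim, because $\int w|g_k-1|=2\,\mathrm{TV}_k$. Finally,

$$\alpha^k\le Q_k(A)\le\pi(A)+\mathrm{TV}_k\le\eta+\mathrm{TV}_k.\qquad∎$$

### 6.2 Sufficiency

**Proof of Theorem 1(a).** Take $c,A,v,\eta$ from Lemma 7. We compare selection according to $w$ with selection according to $v$.

For nonzero finite measures $\nu$ and $\nu'$, the triangle inequality shows that their normalizations are within total variation $\|\nu-\nu'\|_1/\|\nu'\|_1$. In particular, $\pi$ and $\pi^\circ$ are within $\eta$.

Call a batch *bad* if $M-N<M/(2k)$. Given a bad value of $N$, each point lies outside $A$ with probability less than $1/(2k)$. The first $k$ points then all lie in $A$ with probability at least $\frac12$. By $k$-wise independence, $\mathbb P(\text{bad})\le2\alpha^k$.

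On any other batch, $\bar v\ge1/(2k)$. The two selection rules are then within total variation $2k\,\overline{|w-v|}$, a quantity whose expectation is $2k\eta$. So for every set $B$,

$$Q_D(B)\ge Q^\circ(B)-2\alpha^k-2k\eta.$$

The first $k$ terms of the two series in Eq. (4) agree, so $Q^\circ(B)\ge\pi^\circ(B)-\alpha^k$. Combining these estimates with Eq. (5),

$$\mathrm{TV}_D\le3\alpha^k+(2k+1)\eta\le(16k^2+32k+3)\,\mathrm{TV}_k\le33k^2\,\mathrm{TV}_k.\qquad∎$$

**Proof of Theorem 2(a).** Put $j=\lceil k/2\rceil$, so that $j+1\le k\le2j$. Let $H$ bound the density of $(\omega_1,\dots,\omega_k)$. Constants $C$ depend only on $M$ and $H$. With $\psi(u)=u\log u-u+1$, we have $\mathrm{KL}_D=\int w\,\psi(g_D)$. Use the notation of Lemma 7 and let $I=\{c/2<w\le2c\}$.

*Outside $I$.* Eq. (5) gives $|g_k-1|\ge1/(8k)$ there. Dropping all but $k$ terms of $R$ gives $g_D\le(MH/k)g_k$. The ratio

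$$\frac{1+u+\psi(MHu/k)}{\psi(u)}$$

is bounded on $\{u\ge0:|u-1|\ge1/(8k)\}$. By convexity, $\psi(g_D)\le1+\psi(MHg_k/k)\le C\psi(g_k)$. So this region contributes at most $C\,\mathrm{KL}_k$. The same bounded ratio gives

$$\alpha^{2j}\le\alpha^k\le Q_k(A)=\int_Awg_k\le C\,\mathrm{KL}_k.\tag{6}$$

*Inside $I$.* Condition on $\omega_1=\omega\in I$. Then $R\ge1/(2M)$ and $\bar v\ge1/M$, so $|1/R-1/\bar v|\le2M^2\,\overline{|w-v|}$. Each other point has conditional density at most $H$. Hence

$$\big|g_D(\omega)-\mathbb E[1/\bar v\mid\omega_1=\omega]\big|\le C\big(|w(\omega)-c|+\eta\big).$$

Now $c/\bar v=M/(M-N)$. Among $\omega_2,\dots,\omega_M$, the points outside $A$ split those inside $A$ into $M-N$ possibly empty runs. Given $N$, these runs have equal expected lengths, so the initial run has expected length $N/(M-N)$. It follows that

$$\mathbb E[c/\bar v\mid\omega_1=\omega]=\sum_{i=0}^{M-1}\mathbb P(\omega_2,\dots,\omega_{i+1}\in A\mid\omega_1=\omega).$$

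A term with $i<j$ equals $\alpha^i$, by $j$-wise independence. A term with $i\ge j$ is at most $H\alpha^j$. Moreover, $|1-c(1-\alpha)|\le\eta$, and multiplying by $\sum_{i<j}\alpha^i$ gives

$$\Big|\sum_{i<j}\alpha^i-c\Big|\le j\eta+c\alpha^j.$$

Altogether, $|g_D-1|\le C(|w-c|+\eta+\alpha^j)$ on $I$. Since $\psi(u)\le(u-1)^2$,

$$\int_Iw\,\psi(g_D)\le C\Big(\int_Iw\,(w-c)^2+\eta^2+\alpha^{2j}\Big).$$

On $I$ we have $w\le2k$ and $g_k\le k/w\le2k$. Eq. (5) therefore gives $(w-c)^2\le C(g_k-1)^2\le C\psi(g_k)$, so the first term is at most $C\,\mathrm{KL}_k$. The second is too, by Eq. (5) and Pinsker's inequality. So is the third, by Eq. (6). ∎

### 6.3 Necessity

**Lemma 8.** *Suppose $D$ is $(j-1)$-wise but not $j$-wise independent, where $2\le j\le M$. There are $\beta,\gamma>0$ and sets $A_t$ such that, as $t\to0$,*

$$|A_t|=\beta t+O(t^j),\qquad\mathbb P(\omega_1,\dots,\omega_j\in A_t)=O(t^j),$$

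*and the target $w_{A_t,\epsilon}$ has $\mathrm{TV}_D\ge\gamma t^{j-1}-O(t^j)$ whenever $\epsilon\le t^j$.*

*Proof.* **Finding a test function.** There are continuous $f,\phi:\Omega\to[0,1]$ with

$$\gamma:=\Big|\mathbb E\big[f(\omega_1)\cdots f(\omega_{j-1})\phi(\omega_j)\big]-\Big(\int f\Big)^{j-1}\!\int\phi\Big|>0.$$

Suppose not. By homogeneity, the difference vanishes for all nonnegative continuous $f$ and $\phi$. Substitute $f=\sum_{i<j}u_if_i$ with $u_i,f_i\ge0$, and extract the coefficient of $u_1\cdots u_{j-1}$. By exchangeability, $\mathbb E[f_1(\omega_1)\cdots f_{j-1}(\omega_{j-1})\phi(\omega_j)]$ then always factorizes. This would make $D$ $j$-wise independent.

Set $\beta=\int f$, which is positive because $\gamma>0$.

**Turning it into a hole.** Fix $t\in(0,1)$. Divide $\Omega$ into $n^d$ equal cells. Include each cell in $A$ independently, with probability $tf$ evaluated at its center. For a bounded function $F$ of the batch and $i\le M$, we claim that as $n\to\infty$,

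$$\mathbb E\Big[F\prod_{m\le i}1_A(\omega_m)\,\Big|\,A\Big]\longrightarrow t^i\,\mathbb E\Big[F\prod_{m\le i}f(\omega_m)\Big]\quad\text{in }L^2.$$

Distinct points eventually lie in distinct cells, so the first moment converges by dominated convergence. The second moment is the same calculation with two independent batches, whose points are almost surely all distinct. It converges to the square of the limit, which proves the claim.

We can therefore choose $A=A_t$ so that each of

$$\alpha,\qquad P_j=\mathbb P(\omega_1,\dots,\omega_j\in A),\qquad X=\mathbb E\Big[\phi(\omega_j)\prod_{m<j}1_A(\omega_m)\Big]$$

is within $t^j$ of its limit. Then $\alpha=\beta t+O(t^j)$, $P_j\le2t^j$, and

$$\Big|X-\alpha^{j-1}\int\phi\Big|\ge\gamma t^{j-1}-O(t^j).$$

**Bounding the error.** In Eq. (4), the terms with $i\le j-2$ agree. In the first series, the term $i=j-1$ lies in $[X-P_j,X]$, and the later terms sum to at most $P_j$. So the terms with $i\ge j-1$ sum to within $P_j$ of $X$. Likewise, those of the second series sum to within $\alpha^j$ of $\alpha^{j-1}\int\phi$. Hence

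$$|Q^\circ(\phi)-\pi^\circ(\phi)|\ge\gamma t^{j-1}-O(t^j).$$

Finally, take the target $w_{A,\epsilon}$. A batch with a point outside $A$ selects a point inside $A$ with probability at most $M\epsilon$. Thus $|Q_D(\phi1_{A^c})-Q^\circ(\phi)|\le M\epsilon$. For $\alpha\le\frac12$, we also have $|\pi(\phi1_{A^c})-\pi^\circ(\phi)|\le\pi(A)\le\epsilon$. Since $\phi1_{A^c}$ takes values in $[0,1]$, the result follows. ∎

**Proof of Theorems 1(b) and 2(b).** Let $j\ge2$ be the least order at which independence fails. In both cases $j\le k$. Take $A_t$ from Lemma 8 and $\epsilon=t^k$. For small $t$,

$$\mathrm{TV}_D\ge\tfrac12\gamma t^{j-1},\qquad\mathrm{KL}_D\ge\tfrac12\gamma^2t^{2j-2}.$$

Lemma 6 gives $\mathrm{TV}_k=O(t^k)$ and $\mathrm{KL}_k=O(t^k\log(1/t))$. The total variation ratio diverges because $j-1<k$. If $j\le\lceil k/2\rceil$, then $2j-2<k$, so the KL ratio diverges too. ∎

**Proof of Corollary 3.** The design is not pairwise independent. Apply Lemma 8 with $j=2$ and $\epsilon=t^3$. Both ratios diverge by Lemma 6 and Pinsker's inequality.

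For the gaps, consider either $D$ or an independent design, and call its size $m\ge2$. In both cases $\mathbb P(N\ge2)=O(t^2)$, so $\mathbb P(N=1)=m\alpha+O(t^2)$. The gap is therefore

$$\log\big(1-(1-\epsilon)\alpha\big)-\mathbb E\log\big(1-(1-\epsilon)N/m\big)=a_m\alpha+O\big(t^2\log(1/t)\big),$$

where

$$a_m=m\log\frac m{m-1}-1=\sum_{i\ge2}\frac1{i\,m^{i-1}}.$$

Since $ma_m$ is strictly decreasing, $\mathrm{Gap}_D/\mathrm{Gap}_3\to a_M/a_3<3/M$.

For each $t$, approximate the target almost everywhere by smooth targets with values in a fixed compact subset of $(0,\infty)$. All the errors converge, by Eq. (2) and dominated convergence. So the targets can be taken smooth. ∎

## 7 Proofs for When Dependence Helps (Sec. 4)

The lower bounds use $1/w$ as a test function. By Eq. (2), $Q_D(1/w)=\mathbb E[1/R]$, whereas $\pi(1/w)=1$. Hence

$$\mathbb E[1/R]-1\le\big(\sup\tfrac1w-\inf\tfrac1w\big)\,\mathrm{TV}_D.\tag{7}$$

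We also use $\mathrm{Gap}_D=\mathbb E[R-1-\log R]$. It shows that the gap is comparable to $\operatorname{Var}R$ when $w$ is bounded above and below.

### 7.1 Proof of Theorem 4

We have $\mathrm{Gap}_D\le\mathbb E[1/R]-1$, and

$$\mathbb E[1/R]-1=\mathbb E\frac{(R-1)^2}R\ge\frac{\operatorname{Var}R}L.$$

By Eq. (7), $\mathbb E[1/R]-1\le L\,\mathrm{TV}_D$. Together with Pinsker's inequality, this gives both lower bounds.

For the upper bound, write $g=g_D$. By exchangeability, $\mathbb E[1/R\mid\omega_m]=g(\omega_m)$ for every $m$. Hence

$$\operatorname{Var}g=\operatorname{Cov}(1/R,\bar g)\le\sqrt{\operatorname{Var}(1/R)\,\lambda_D\operatorname{Var}g},$$

so $\operatorname{Var}g\le\lambda_D\operatorname{Var}(1/R)$. Since $g$ has mean one under $\pi$,

$$\mathrm{KL}_D\le\int w(g-1)^2=\min_u\int w(g-u)^2\le L\operatorname{Var}g\le L\lambda_D\,\mathbb E(1/R-1)^2.$$

Taylor's theorem gives $u-1-\log u\ge(u-1)^2/(2\max(1,u)^2)$. For $u\ge1/L$, it follows that $(1/u-1)^2\le2L^2(u-1-\log u)$. Apply this with $u=R$ and take expectations. ∎

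### 7.2 Proof of Theorem 5

Constants here depend only on $s$ and $d$.

**Upper bound.** Seymour and Zaslavsky [13] proved that there is a finite subset $Y$ of the unit sphere in $\mathbb R^3$ on which every polynomial of degree at most $r$ has the same average as on the sphere. Let $\xi$ be uniform on the sphere, and consider the points

$$\tfrac12\big(1+\langle\xi,y\rangle\big),\qquad y\in Y.$$

They are almost surely distinct. By Archimedes' theorem, each is uniform on $[0,1]$. For every $\xi$, their average integrates polynomials of degree at most $r$ exactly. The Cartesian product of $d$ independent copies is a block of $b=|Y|^d$ points in $\Omega$ with the same three properties.

We may assume $M\ge b$, since smaller $M$ affect only the constants. Put $n=\lfloor(M/b)^{1/d}\rfloor$ and divide $\Omega$ into $n^d$ equal cells. Place an independent rescaled block in each cell and shuffle. This is a design of size at most $M$.

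Write $R=1+\sum_JX_J$, where $X_J$ is $n^{-d}$ times the difference between the block average and the true average of $w$ in cell $J$. The $X_J$ are independent with mean zero. Subtracting a Taylor polynomial of degree $r$ in each cell shows that

$$|X_J|\le\delta:=Cn^{-d-s}.$$

Thus $\operatorname{Var}R\le n^d\delta^2=O(M^{-1-2s/d})$, which bounds the gap.

Let $R_J=R-X_J$. Both $R$ and $R_J$ are averages of values of $w$, so both are at least $\frac12$. Hence $|1/R-1/R_J|\le4\delta$. Conditioning on $\omega_1=\omega\in J$ leaves the law of the other blocks unchanged, and so leaves the law of $R_J$ unchanged. Therefore

$$|g_D(\omega)-\mathbb E[1/R]|\le8\delta.$$

Since $\int wg_D=1$, it follows that $|g_D-1|\le16\delta$. Hence $\mathrm{TV}_D\le8\delta$ and $\mathrm{KL}_D\le256\delta^2$.

**Lower bound.** Let $\Lambda$ be the random probability measure with mass proportional to $\mu_m$ at $\omega_m$. The selected point has law $\mathbb E[w\Lambda/\Lambda(w)]$, so Eq. (7) holds with $\Lambda(w)$ in place of $R$.

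Put $n=\lceil(2M)^{1/d}\rceil$ and divide $\Omega$ into $n^d$ equal cells. Fix a nonzero smooth bump $\phi\ge0$ with compact support in $(0,1)^d$. Let $\phi_J$ be $an^{-s}$ times its rescaled copy in cell $J$. For signs $\sigma_J$, set

$$h=\sum_J\sigma_J\Big(\phi_J-\int\phi_J\Big).$$

For a small enough constant $a>0$, every choice of signs gives $\|h\|_s\le\frac12$ and $\sup|h|\le Cn^{-s}$.

At least half the cells have no atom of $\Lambda$ in their interior. Averaging over independent uniform signs gives

$$\mathbb E_\sigma\,\Lambda(h)^2=\sum_J\Big(\Lambda(\phi_J)-\int\phi_J\Big)^2\ge cn^{-d-2s}.$$

So we can fix signs with $\mathbb E\,\Lambda(h)^2\ge cn^{-d-2s}$. The targets $w_\pm=1\pm h$ belong to $\mathcal W_s$, and

$$\sum_\pm\Big(\mathbb E\frac1{\Lambda(w_\pm)}-1\Big)=\mathbb E\frac{2\Lambda(h)^2}{1-\Lambda(h)^2}\ge2cn^{-d-2s}.$$

Each function $1/w_\pm$ has oscillation at most $Cn^{-s}$. By Eq. (7), one of the two targets has $\mathrm{TV}\ge c'n^{-d-s}$. Pinsker's inequality gives the KL bound. ∎

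### 7.3 The Table in Sec. 2.1

For $w=\frac12+\omega$, the three designs have $\operatorname{Var}R$ equal to $1/(12M)$, $1/(12M^2)$ and $1/(12M^3)$. In each case $R\in[\frac12,\frac32]$ and $\mathbb E|R-1|^3=o(\operatorname{Var}R)$, so the gap is asymptotic to $\frac12\operatorname{Var}R$. The grid's divergence follows from Eq. (3).

Expanding $1/R$ in Eq. (2) gives, uniformly in $\omega$,

$$g_{\rm independent}=1-\frac{w-13/12}M+O(M^{-2}),\qquad g_{\rm stratified}=1-\frac{\omega-m(\omega)}M+O(M^{-3}),$$

where $m(\omega)$ is the midpoint of the stratum containing $\omega$. In both cases $\mathrm{KL}\sim\frac12\int w(g-1)^2$. The remaining entries follow from $\int w\,(w-\frac{13}{12})^2=\frac{11}{144}$ and $\int w\,(\omega-m(\omega))^2=\frac1{12M^2}$.
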